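\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,geometry,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\bz}{\boldsymbol{\zeta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\title{\textsc{A Short Proof of the Error Bounds for\\ Imputation of Incomplete Network Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network surveys often record only the links of sampled individuals. \citet{SZ} impute the remaining links by a local two-way fixed-effects regression. Their main theorem bounds the uniform error, the conditional bias and the conditional variance of the imputed entries. We derive all three bounds from one lemma on the kernel weights and one exact decomposition of the error, using only the inequalities of Hoeffding and Chernoff. The argument needs a weaker bandwidth condition and shows that one term of the original variance bound can be deleted. The original proof sets aside a preliminary regression on covariates. We keep its contribution as an explicit term, and show by example that the printed assumptions alone do not make it negligible.
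\end{abstract}

\section{Introduction}

Many studies of social networks interview a random subset of a population and record all links of each respondent. Links between two individuals who were not interviewed are then missing. \citet{SZ}, henceforth SZ, estimate the probabilities of these links without a parametric or low-rank model. They find respondents whose connections resemble those of the two unsampled individuals, and fit a kernel-weighted two-way fixed-effects regression to the links of these respondents.

The main theorem of SZ (Theorem~2, ``Imputation errors'') gives a uniform error bound for this procedure, together with bounds on its bias and variance given the individual characteristics. Its proof has three layers. Four Bernstein bounds and a covering argument show that an estimated pseudo-distance converges to a population limit. Single and double kernel sums are then controlled, for the limit and again for the estimate, with the help of the inequality of \citet{Arcones} for U-statistics. Finally, three Taylor remainders, three noise terms and a diagonal term are bounded.

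We give a proof of about two pages. It rests on three observations.

First, the pseudo-distance need not be shown to converge. It is enough that the kernel weights are comparable to uniform weights on a latent ball whose radius is of the order of the bandwidth $h$. This tolerates an error of order $h$, and no covering argument is required.

Second, the imputed value is an average against the product of two probability vectors. Every double sum is therefore controlled by properties of a single vector, and U-statistics do not appear. The three remainders become one mixed difference. The three noise terms become one weighted sum of independent links.

Third, a conditional variance may be computed around any function of the conditioning variables. We compare the pseudo-distance with a version that maximizes over the individuals actually present in the network. The gap between this version and the population limit is fixed once the characteristics are given, so it never enters the variance. This shortens the proof and removes a term from the bound.

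One qualification concerns the first stage of the method, a regression on observed covariates. The proof in SZ declares this stage negligible and analyzes the estimator without it. For that estimator we obtain all of their conclusions, at every bandwidth they allow. We also cover an arbitrary first stage, whose error appears as an additive term, and so recover their conclusions whenever this term is negligible. We do not prove that negligibility follows from the first-stage assumption printed in SZ. It does not: Example~\ref{ex:first} satisfies all the printed hypotheses, and its uniform error does not tend to zero.

\paragraph{Related literature}
The model, the estimator, its closed form and the theorem are due to SZ, and we know of no other proof of the theorem. We retain their use of sample splitting and their idea of bounding the variance by comparing feasible kernel weights with infeasible ones.

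The pseudo-distance, and its analysis through concentration of common-neighbor counts, come from \citet{ZLZ}. \citet{DHZ} combine it with kernel smoothing in panels. A noiseless distance maximized over the realized individuals appears in SZ and in \citet{AK} as a step toward the population limit. Our change is to stop at that step. \citet{AK} also condition on the selected neighbors to obtain a sum of independent links, for a one-sided smoother on a fully observed network.

The combination ``row plus column minus cross term'' has a longer history in matrix completion; see \citet{LLSS}, \citet{FFW} and \citet{Dwivedi}. The last of these emphasizes that its approximation error is of second order. We claim no novelty for this cancellation.

\medskip
Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} states the results and compares them with those of SZ, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

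\section{Method}\label{sec:method}

\subsection{Network Formation Model}

Each individual $s\in\{1,\dots,N\}$ has characteristics $\zeta_s=(X_s,\xi_s)\in\mb{R}^{d_\zeta}$, where $X_s\in\mb{R}^{d_X}$ is observed and $\xi_s$ is latent. Write $\bz=(\zeta_1,\dots,\zeta_N)$, and let $\mc{Z}$ be the support of $\zeta_s$. The adjacency matrix $A$ is symmetric with zero diagonal. Given $\bz$, the links $A_{st}$, $s<t$, are independent Bernoulli variables with means $f_{st}=f(\zeta_s,\zeta_t)$, where $f:\mc{Z}^2\to[0,1]$ is symmetric. Put $P=\mb{E}(A\mid\bz)$ and $\epsilon=A-P$. Thus $P_{st}=f_{st}$ for $s\ne t$, and $P_{ss}=\epsilon_{ss}=0$.

\subsection{Data}

A link is observed when at least one endpoint belongs to the sample $\mc{S}$, of size $n<N$. The sample is split into halves $\mc{S}_1$ and $\mc{S}_2$ of size $n/2$. The sample and the split are independent of $(A,\bz)$, and we treat them as fixed. Unless stated otherwise, $i$ and $j$ are distinct elements of $\mc{S}^c$, while $k$ and $\ell$ range over $\mc{S}_2$. Diagonal entries are known to be zero and are not imputed.

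\subsection{Imputation}

The first half of the sample is used to measure similarity. Define the common-neighbor frequencies and the pseudo-distance by
\[
\hat g_{st}=\frac2n\sum_{u\in\mc{S}_1}A_{su}A_{tu},
\qquad
\hat d_{ik}=\max_{t\in\{1,\dots,N\}\setminus\{i,k\}}|\hat g_{ti}-\hat g_{tk}|,
\qquad \hat d_{ii}=0 .
\]
For a kernel $K$ and a bandwidth $h$, let
\begin{equation}\label{eq:weights}
\kappa_{ik}=K(\hat d_{ik}/h),
\qquad
w_{ik}=\frac{\kappa_{ik}}{\sum_{\ell\in\mc{S}_2}\kappa_{i\ell}} .
\end{equation}

Let $\hat\Pi_{st}=\hat\Pi(X_s,X_t)$ be a first-stage estimate of $\Pi(X_s,X_t)$, where $\Pi(x,x')=\mb{E}(f_{12}\mid X_1=x,X_2=x')$. Taking $\hat\Pi=0$ omits the first stage. Put $M=A-\hat\Pi$. The sample-splitting estimator of SZ is $\hat A_{ij}=\hat\Pi_{ij}+\hat a_i+\hat b_j$, where $(\hat a,\hat b)$ minimizes
\begin{equation}\label{eq:ls}
\sum_{\substack{k\in\mc{S}_2\cup\{i\},\ \ell\in\mc{S}_2\cup\{j\}\\ (k,\ell)\ne(i,j)}}
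\kappa_{ik}\kappa_{j\ell}\,(M_{k\ell}-a_k-b_\ell)^2 .
\end{equation}
By Lemma~\ref{lem:closed}, it has the closed form
\begin{equation}\label{eq:closed}
\hat A_{ij}=\hat\Pi_{ij}+\sum_{k,\ell}w_{ik}w_{j\ell}\,(M_{kj}+M_{i\ell}-M_{k\ell}).
\end{equation}
Moments require the estimator to be defined for every outcome. If the denominator in \eqref{eq:weights} vanishes, we therefore take $w_i=(w_{ik})_{k\in\mc{S}_2}$ to be uniform and use \eqref{eq:closed} as the definition.

\section{Theory for Imputation}\label{sec:theory}

We work under the following regularity conditions, as $n,N\to\infty$.

\begin{assumption}[Regularity Conditions]\label{as:reg}
\mbox{}
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Independence)} The $\zeta_s$ are i.i.d., and the network and the sample are generated as in Section~\ref{sec:method}.
\item \textbf{(Compact support)} The set $\mc{Z}$ is compact. There are $\underline c,\bar c,r_0>0$ such that
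$\underline c\,r^{d_\zeta}\le\mb{P}(\|\zeta_s-z\|\le r)\le\bar c\,r^{d_\zeta}$ for all $z\in\mc{Z}$ and $0<r\le r_0$.
\item \textbf{(Smoothness)} For some $L>0$, the function $f$ is $L$-Lipschitz in each argument, and for all $x,x',y,y'\in\mc{Z}$,
\begin{equation}\label{eq:mixed}
|f(x',y)+f(x,y')-f(x',y')-f(x,y)|\le L\left(\|x-x'\|^2+\|y-y'\|^2\right).
\end{equation}
\end{enumerate}
\end{assumption}

Part (iii) is all we need of the twice continuous differentiability imposed by SZ. Inequality \eqref{eq:mixed} follows from Taylor's formula at $(x,y)$, since the constant and linear terms cancel.\footnote{The displayed smoothness assumption in SZ is worded one argument at a time. Their discussion of it and their proof use a bounded Hessian in both arguments jointly, and we read it in the same way.}

Write
\[
m=nh^{d_\zeta},\qquad \tau=\sqrt{\frac{\log N}{n}} .
\]
Here $m$ is the order of the number of neighbors, and $\tau$ is the noise level of the pseudo-distance. Our bandwidth conditions are
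\begin{equation}\label{eq:band}
h\to0,\qquad \tau/h\to0,\qquad m/\log N\to\infty .
\end{equation}
SZ impose the first and the third. In place of the second they require $\delta_{N,n}/h\to0$, where $\delta_{N,n}\asymp(N^{-1/d_\zeta}+n^{-1/2})\log N$. Their conditions therefore imply \eqref{eq:band}.

Below, $c$ and $C$ denote positive constants that depend only on $d_\zeta$, the kernel and the constants in the assumptions. They may change from line to line. All statements are for sufficiently large $n$.

\subsection{Asymptotic analysis of pseudo-distance}

Let $g(x,y)=\mb{E}\,[f(x,\zeta_1)f(y,\zeta_1)]$. Since $0\le f\le1$, this function is $L$-Lipschitz in each argument. The population pseudo-distance is $d(x,y)=\max_{z\in\mc{Z}}|g(z,x)-g(z,y)|$. The next two assumptions are those of SZ.

\begin{assumption}[Informativeness]\label{as:inf}
For some $\lambda>0$, we have $d(x,y)\ge\lambda\|x-y\|$ on $\mc{Z}^2$.
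\end{assumption}

\begin{assumption}[Kernel]\label{as:ker}
The function $K$ is nonnegative, bounded and $\bar K$-Lipschitz. It vanishes outside $[-1,1]$, and $K(0)>0$.
\end{assumption}

Instead of $d(\zeta_i,\zeta_k)$, we compare $\hat d_{ik}$ with
\[
d^\circ_{ik}=\max_{t\ne i,k}|g(\zeta_t,\zeta_i)-g(\zeta_t,\zeta_k)| .
\]
Define $\kappa^\circ_{ik}$ and $w^\circ_{ik}$ by using $d^\circ$ in \eqref{eq:weights}, with the same convention for a zero denominator. These are functions of $\bz$ alone. The feasible weights $w_{ik}$ are measurable with respect to the $\sigma$-field $\mc{G}$ generated by $\bz$ and the links that have an endpoint in $\mc{S}_1$.

\begin{lemma}[Weights]\label{lem:weights}
Suppose that Assumptions~\ref{as:reg}--\ref{as:ker} and \eqref{eq:band} hold. There are constants $\alpha,\beta>0$ and an event $\mc{E}\in\mc{G}$ with $\mb{P}(\mc{E}^c)\le N^{-3}$ on which, for all $i\in\mc{S}^c$ and $k\in\mc{S}_2$,
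\begin{gather}
\frac cm\,\mathbf{1}\{\|\zeta_i-\zeta_k\|\le\alpha h\}\ \le\ w_{ik},\,w^\circ_{ik}\ \le\ \frac Cm\,\mathbf{1}\{\|\zeta_i-\zeta_k\|\le\beta h\},\label{eq:sandwich}\\
\|w_i-w_i^\circ\|_1\le C\tau/h .\label{eq:stable}
\end{gather}
\end{lemma}

The weights are thus local, which controls the bias, and small, which controls the noise. They are also nearly determined by $\bz$, which controls the remaining variance.

\subsection{Asymptotic analysis of imputation}

Fix any function $\pi:\mc{Z}^2\to[-L,L]$ that satisfies \eqref{eq:mixed}. Write $\pi_{st}=\pi(\zeta_s,\zeta_t)$, and measure the first stage by
\[
R=\max_{1\le s,t\le N}|\hat\Pi_{st}-\pi_{st}| .
\]
For the estimator analyzed in the proof of SZ, take $\hat\Pi=\pi=0$, so that $R=0$. If $\Pi$ is twice continuously differentiable, one may enlarge $L$ and take $\pi=\Pi$. Then $R$ is the estimation error of the first stage.

\begin{theorem}[Imputation errors]\label{thm:main}
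Suppose that Assumptions~\ref{as:reg}--\ref{as:ker} and \eqref{eq:band} hold, and let $\hat\Pi$ be any first stage with square-integrable entries. With probability at least $1-2/N$, for all distinct $i,j\in\mc{S}^c$,
\begin{align}
|\hat A_{ij}-P_{ij}|&\le C\left(h^2+\sqrt{\frac{\log N}{nh^{d_\zeta}}}\right)+4R,\label{eq:unif}\\
\left|\mb{E}(\hat A_{ij}-P_{ij}\mid\bz)\right|&\le C\left(h^2+\frac1{nh^{d_\zeta}}\right)+4\,\mb{E}(R\mid\bz),\label{eq:bias}\\
\Var(\hat A_{ij}\mid\bz)&\le C\left(\frac1{nh^{d_\zeta}}+\frac{h^2\log N}{n}\right)+32\,\mb{E}(R^2\mid\bz).\label{eq:var}
\end{align}
\end{theorem}

The three rates in Theorem~2 of SZ are
\[
r_1=h^2+\frac{\log N}{\sqrt{nh^{d_\zeta}}},\qquad
r_2=h^2+\frac{1}{nh^{d_\zeta}},\qquad
r_3=\frac{\log N}{nh^{d_\zeta}}+\delta_{N,n}^2h^2 .
\]
The brackets in \eqref{eq:unif}--\eqref{eq:var} are at most $r_1$, $r_2$ and $2\log N/(nh^{d_\zeta})$, respectively. The conclusions of SZ follow at once, and the term $\delta_{N,n}^2h^2$ is not needed for the second stage.

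\begin{corollary}[The bounds of SZ]\label{cor:SZ}
In the setting of Theorem~\ref{thm:main}, suppose that the first stage is omitted. More generally, suppose that it is negligible: with probability at least $1-n^{-1/2}/2$, we have $R=O(r_1)$, $\mb{E}(R\mid\bz)=O(r_2)$ and $\mb{E}(R^2\mid\bz)=O(r_3)$. Then, with probability at least $1-n^{-1/2}$,
\[
\max_{i,j}|\hat A_{ij}-P_{ij}|=O(r_1),\quad
\max_{i,j}\left|\mb{E}(\hat A_{ij}-P_{ij}\mid\bz)\right|=O(r_2),\quad
\max_{i,j}\Var(\hat A_{ij}\mid\bz)=O(r_3).
\]
\end{corollary}

\paragraph{Remark}
The algorithms in SZ end by truncating $\hat A_{ij}$ to $[0,1]$. Their proof, like ours, concerns the value before truncation. Truncation is $1$-Lipschitz and fixes $P_{ij}$, so it preserves \eqref{eq:unif} and \eqref{eq:var}.

\paragraph{Remark}
Drawing on \citet{GNP}, SZ assume of the first stage that
\begin{equation}\label{eq:SZfirst}
\begin{aligned}
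\sup_{x,x'}|\mb{E}\hat\Pi(x,x')-\Pi(x,x')|&=O(n^{-2/(4+d_X)}\log N),\\
\sup_{x,x'}\Var\hat\Pi(x,x')&=O(n^{-4/(4+d_X)}\log N).
\end{aligned}
\end{equation}
Suppose that $\Pi$ is smooth and that the rate $n^{-2/(4+d_X)}\log N$ holds for $R$ and $\mb{E}(R^2\mid\bz)^{1/2}$ with the probability required above. Then Corollary~\ref{cor:SZ} applies, for instance, when $d_\zeta>d_X$, $N$ is polynomial in $n$, and $h\asymp n^{-1/(4+d_\zeta)}$ is the bandwidth singled out by SZ. Indeed, the first-stage rate is then $o(h^2)$, and $h^4\asymp1/m$.

Condition \eqref{eq:SZfirst} alone is not enough, however, because a smooth $f$ can have a discontinuous $\Pi$. The following example, which the proofs do not use, shows that the printed statement needs some further condition on the first stage.

\begin{example}[An exact first stage that is not negligible]\label{ex:first}
\normalfont
Let $(X_s,\xi_s)$ have density $(1+\frac12\xi\sgn x)/4$ on $[-1,1]^2$, and let $f(z,z')=(2+z^\top z')/4$. Assumption~\ref{as:reg} holds, and $f$ is a polynomial. We have $\mb{E}\zeta_s=0$, and $\Sigma=\mb{E}\zeta_s\zeta_s^\top$ is positive definite. Hence $g(z,z')=(4+z^\top\Sigma z')/16$, and Assumption~\ref{as:inf} holds. Take any kernel satisfying Assumption~\ref{as:ker}, $N=2n$, $h=n^{-1/6}$ and $\hat\Pi=\Pi$. Then \eqref{eq:SZfirst} and the bandwidth conditions of SZ hold too.

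Since $\mb{E}(\xi_s\mid X_s)=\sgn(X_s)/6$,
\[
\Pi(x,x')=\frac{2+xx'}4+\frac{\sgn x\,\sgn x'}{144}.
\]
The first summand is smooth. Using it as both the first stage and $\pi$ in Theorem~\ref{thm:main}, and then adding the second summand through \eqref{eq:closed}, we obtain uniformly in $i,j$
\[
\hat A_{ij}-P_{ij}=\frac{v_iv_j}{144}+o_P(1),
\qquad v_i=\sum_kw_{ik}(\sgn X_i-\sgn X_k).
\]
Put $q=\alpha h/3$. By Lemma~\ref{lem:conc}(ii), with probability tending to one the square $(0,q)^2$ contains two unsampled individuals $i,j$, and the square $(-q,0)\times(0,q)$ contains at least $cm$ members of $\mc{S}_2$. Each of the latter lies within $\alpha h$ of $\zeta_i$ and $\zeta_j$, so it has weight at least $c/m$ on $\mc{E}$. All terms of $v_i$ and $v_j$ are nonnegative, so $v_i,v_j\ge c$. The uniform error therefore stays bounded away from zero with probability tending to one.
\end{example}

\section{Conclusion}\label{sec:conclusion}

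The error bounds for local two-way fixed-effects imputation follow from three properties of the weights: they are local, small and nearly determined by the individual characteristics. These properties need only elementary concentration inequalities. Given the characteristics, the gap between a maximum over individuals and a maximum over the latent space adds no variance. A first stage preserves the rates when it is close enough to a smooth function.

\clearpage
\appendix
\numberwithin{lemma}{section}

\section{Consistency of Imputation}\label{app:proofs}

The only results used without proof are the two classical inequalities in Lemma~\ref{lem:conc}.

\begin{proofof}{Lemma~\ref{lem:weights}}
Set $\alpha=K(0)/(4L\bar K)$ and $\beta=(2L+2)/\lambda$. Let $\mc{E}\in\mc{G}$ be the event that, for all $s\ne t$, $i\in\mc{S}^c$, $k\in\mc{S}_2$ and $r\in\{\alpha h,\beta h\}$,
\begin{gather}
|\hat g_{st}-g(\zeta_s,\zeta_t)|\le4\tau,\label{eq:E1}\\
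d^\circ_{ik}\ge\lambda\|\zeta_i-\zeta_k\|-2Lh,\label{eq:E2}\\
\tfrac14\underline c\,nr^{d_\zeta}\le\#\{\ell\in\mc{S}_2:\|\zeta_i-\zeta_\ell\|\le r\}\le\bar c\,nr^{d_\zeta}.\label{eq:E3}
\end{gather}

\paragraph{Step 1: Bound on $\mb{P}(\mc{E}^c)$}
Given only $\zeta_s$ and $\zeta_t$, the products $A_{su}A_{tu}$, $u\in\mc{S}_1\setminus\{s,t\}$, are independent Bernoulli variables with mean $g(\zeta_s,\zeta_t)$. The terms with $u\in\{s,t\}$ vanish, which shifts the mean of $\hat g_{st}$ by at most $4/n\le\tau$. By Hoeffding's inequality, \eqref{eq:E1} fails with probability at most $2e^{-9n\tau^2}=2N^{-9}$.

Given $\zeta_i$ and $\zeta_k$, let $z$ attain the maximum defining $d(\zeta_i,\zeta_k)$. By Assumption~\ref{as:inf} and the Lipschitz property of $g$, \eqref{eq:E2} holds as soon as one of the other $N-2$ individuals lies within $h$ of $z$. It thus fails with probability at most $(1-\underline c\,h^{d_\zeta})^{N-2}\le e^{-cm}$.

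Given $\zeta_i$, the count in \eqref{eq:E3} is binomial with mean between $\underline c\,nr^{d_\zeta}/2$ and $\bar c\,nr^{d_\zeta}/2$. By Chernoff's inequality, \eqref{eq:E3} fails with probability at most $2e^{-cm}$.

Since $m/\log N\to\infty$, a union bound gives $\mb{P}(\mc{E}^c)\le2N^{-7}+CN^2e^{-cm}\le N^{-3}$.

\paragraph{Step 2: Bounds on the weights}
Work on $\mc{E}$. By \eqref{eq:E1}, $|\hat d_{ik}-d^\circ_{ik}|\le8\tau$, and $8\tau\le\min\{1,L\alpha\}h$ by \eqref{eq:band}. Also $d^\circ_{ik}\le L\|\zeta_i-\zeta_k\|$. Together with \eqref{eq:E2}, this gives
\[
\lambda\|\zeta_i-\zeta_k\|-(2L+1)h\ \le\ \hat d_{ik},\,d^\circ_{ik}\ \le\ L\|\zeta_i-\zeta_k\|+L\alpha h .
\]
Hence $\kappa_{ik}$ and $\kappa^\circ_{ik}$ vanish when $\|\zeta_i-\zeta_k\|>\beta h$, and they are at least $K(0)-2\bar KL\alpha=K(0)/2$ when $\|\zeta_i-\zeta_k\|\le\alpha h$. By \eqref{eq:E3} and the boundedness of $K$, the vectors $\kappa_i$ and $\kappa_i^\circ$, indexed by $\mc{S}_2$, have sums between $cm$ and $Cm$. This proves \eqref{eq:sandwich}. The two vectors differ in at most $Cm$ coordinates, by at most $8\bar K\tau/h$ in each. Therefore
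\[
\|w_i-w_i^\circ\|_1\le\frac{2\|\kappa_i-\kappa_i^\circ\|_1}{\|\kappa_i\|_1}\le\frac{C\tau}{h},
\]
which is \eqref{eq:stable}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\hat A^\pi_{ij}$ be \eqref{eq:closed} with $\pi$ in place of $\hat\Pi$. The weights are probability vectors, so $|\hat A_{ij}-\hat A^\pi_{ij}|\le4R$. As $\Var(U+V)\le2\Var U+2\,\mb{E}V^2$, also conditionally, it suffices to treat the case $\hat\Pi=\pi$, $R=0$.

Put $\phi_{st}=f_{st}-\pi_{st}$. Substituting $M_{st}=\phi_{st}-f_{ss}\mathbf{1}\{s=t\}+\epsilon_{st}$ into \eqref{eq:closed} gives $\hat A_{ij}-P_{ij}=B+D+Z$, where
\begin{gather*}
B=\sum_{k,\ell}w_{ik}w_{j\ell}(\phi_{kj}+\phi_{i\ell}-\phi_{k\ell}-\phi_{ij}),
\qquad
D=\sum_kw_{ik}w_{jk}f_{kk},\\
Z=\sum_kw_{ik}\epsilon_{kj}+\sum_\ell w_{j\ell}\epsilon_{i\ell}-\sum_{k<\ell}(w_{ik}w_{j\ell}+w_{i\ell}w_{jk})\epsilon_{k\ell}.
\end{gather*}
Let $B^\circ$ be $B$ with $w^\circ$ in place of $w$; it is a function of $\bz$. The variables $B$ and $D$ are $\mc{G}$-measurable, and $B$, $B^\circ$, $D$, $Z$ are bounded by a constant for every outcome.

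On $\mc{E}$, \eqref{eq:sandwich} and \eqref{eq:mixed} show that each bracket with positive weight in $B$ or $B^\circ$ is at most $Ch^2$ in absolute value. The two arrays of product weights differ in $\ell^1$ norm by at most $\|w_i-w_i^\circ\|_1+\|w_j-w_j^\circ\|_1$. Lemma~\ref{lem:weights} thus gives
\begin{equation}\label{eq:BD}
|B|\le Ch^2,\qquad |B-B^\circ|\le C\tau h,\qquad 0\le D\le\max_kw_{ik}\le C/m\qquad\text{on }\mc{E}.
\end{equation}

The links appearing in $Z$ are distinct, and none has an endpoint in $\mc{S}_1$. Given $\mc{G}$, therefore, $Z$ is a linear combination of independent centered Bernoulli variables with fixed coefficients. In particular $\mb{E}(Z\mid\mc{G})=0$. Since $\|w_i\|_2^2\le\max_kw_{ik}$, the squared coefficients sum to at most
\begin{equation}\label{eq:Z}
\|w_i\|_2^2+\|w_j\|_2^2+2\|w_i\|_2^2\|w_j\|_2^2\le C/m\qquad\text{on }\mc{E}.
\end{equation}

\paragraph{Uniform bound}
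By \eqref{eq:Z} and Hoeffding's inequality, for a large enough $C$ we have $\mb{P}(|Z|>C\sqrt{(\log N)/m}\mid\mc{G})\le2N^{-5}$ on $\mc{E}$. Take a union bound over $(i,j)$ and use \eqref{eq:BD} and $1/m\le\sqrt{(\log N)/m}$. Then \eqref{eq:unif} holds for all pairs outside an event of probability at most $3N^{-3}$.

\paragraph{Bias}
By Markov's inequality, $\mb{P}(\mc{E}^c\mid\bz)\le N^{-2}$ with probability at least $1-1/N$. Fix such a $\bz$; this choice does not depend on $(i,j)$. The event $\mc{E}^c$ then contributes at most $CN^{-2}\le C/m$ to the conditional mean of any variable bounded by a constant. Hence, by \eqref{eq:BD},
\[
\left|\mb{E}(\hat A_{ij}-P_{ij}\mid\bz)\right|=|\mb{E}(B+D\mid\bz)|\le C(h^2+1/m).
\]

\paragraph{Variance}
For the same $\bz$, center $\hat A_{ij}$ at $P_{ij}+B^\circ$. The cross term vanishes because $\mb{E}(Z\mid\mc{G})=0$, so \eqref{eq:BD} and \eqref{eq:Z} give
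\[
\Var(\hat A_{ij}\mid\bz)\le\mb{E}\left((B-B^\circ+D)^2\mid\bz\right)+\mb{E}(Z^2\mid\bz)\le C(\tau^2h^2+1/m).
\]
The total probability of the exceptional events is at most $3N^{-3}+1/N\le2/N$.
\end{proofof}

\begin{lemma}\label{lem:closed}
If the denominators in \eqref{eq:weights} are positive for $i$ and $j$, every minimizer of \eqref{eq:ls} yields \eqref{eq:closed}.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:closed}}
Let $e_{st}=M_{st}-\hat a_s-\hat b_t$ be the residuals. Since $\kappa_{ii}=\kappa_{jj}=K(0)>0$, the normal equations for $a_i$ and $b_j$ read $\sum_\ell w_{j\ell}e_{i\ell}=0$ and $\sum_kw_{ik}e_{kj}=0$. Summing the normal equations for $a_k$ over $k\in\mc{S}_2$ then gives $\sum_{k,\ell}w_{ik}w_{j\ell}e_{k\ell}=0$. Now average the identity
\[
M_{kj}+M_{i\ell}-M_{k\ell}=\hat a_i+\hat b_j+e_{kj}+e_{i\ell}-e_{k\ell}
\]
against $w_{ik}w_{j\ell}$.
\end{proofof}

\begin{lemma}[Classical inequalities]\label{lem:conc}
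\mbox{}
\begin{enumerate}[label=(\roman*)]
\item \textup{\citep[Theorem~2]{Hoeffding}} Let $Y_1,\dots,Y_p$ be independent with values in $[0,1]$, and let $\theta\in\mb{R}^p$ be nonzero. For every $x>0$,
\[
\mb{P}\Big(\Big|\sum_u\theta_u(Y_u-\mb{E}Y_u)\Big|\ge x\Big)\le2\exp\left(-2x^2/\|\theta\|_2^2\right).
\]
\item \textup{(Chernoff; see \citealp[Corollary~2.3]{JLR})} If $Y$ is binomial with mean $\mu$, then $\mb{P}(|Y-\mu|\ge\mu/2)\le2e^{-\mu/12}$.
\end{enumerate}
\end{lemma}

\end{document}
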